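# The Price of Risk in Model-based Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that explores an unknown opponent may provoke a punishment that never ends. Carmel and Markovitch proposed to handle this risk by planning against a *mixed model*, a distribution over finite automata. We determine what such planning costs. Against $n$-state automata that always forgive, optimal exploration takes $2^{\Theta(n)}$ rounds in the worst case. We prove that when punishment can be permanent it takes $2^{2^{\Theta(n\log n)}}$ rounds, and as many states of memory. This holds even for an agent that is content with any fixed fraction of the attainable gain.

The reason is that a small automaton can use a threat to make the agent compute for it. Mixtures of automata with $O(K/\log K)$ states emulate all opponents, including adaptive ones, that have a $K$-bit description and $2^K$ bits of memory.

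We then study the mixed model recommended by Occam's razor, which is uniform over the smallest automata consistent with the data. If the data include observed games of other agents, finding an approximately optimal move for a patient agent is EXPSPACE-complete. If the data are only the agent's own history, irreversible mistakes have probability $O(1/v)$, where $v$ is the size of the smallest consistent automaton.

**Key words:** Model-based learning, Safe exploration, Repeated games, Finite automata

## 1. Introduction

Suppose that an agent plays a repeated game against an unknown finite automaton. To play well it must experiment, and an experiment can do lasting harm. In the Iterated Prisoner's Dilemma (IPD), the strategy *Grim* cooperates until the first defection and then defects forever. An agent that defects in order to tell Grim from an unconditional cooperator may get its answer and lose its partner.

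Earlier learning procedures exclude such opponents by assumption (Gilboa and Samet, 1989). Carmel and Markovitch (1999) confront them. Their agent holds a distribution over automata that fit its data, favors the small ones, and chooses its moves by searching the tree of future plays. The depth of the search grows with the agent's patience. Their work raises three questions. How far ahead must a patient agent plan? Can Occam's razor supply the beliefs that make it cautious? How does the framework relate to stronger opponents, such as adaptive ones?

The following table compares the worst-case cost of exploration with and without risk.

| | Forgiving automata | Arbitrary automata |
|---|---|---|
| Planning horizon | $2^{\Theta(n)}$ | $2^{2^{\Theta(n\log n)}}$ |
| States of an $\epsilon$-best response | $2^{O(n\log n)}$ | $2^{2^{\Theta(n\log n)}}$ |
| Value against all consistent models | in PSPACE | EXPSPACE-complete |

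The left column, and the first two upper bounds on the right, follow from classical arguments. Our main results are the lower bounds on the right. The first two hold in every game in which the opponent is able to punish.

The difficulty is that a Bayesian agent will ignore a threat of small probability. It is therefore not enough that every shortcut is punished by some model. Every shortcut must be punished by almost all models, although each has only $\log n$ bits of memory and tosses no coins. The construction that achieves this also shows that mixed models of automata already contain adaptive opponents, up to a change of time scale.

Section 2 gives the framework and the classical bounds. Section 3 constructs automata that use the agent as their memory. Section 4 derives the doubly exponential bounds and the emulation of adaptive opponents. Section 5 treats models inferred by Occam's razor, and Section 6 discusses related work.

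## 2. The Basic Framework

The stage game is fixed. Constants may depend on it and on the accuracy parameters $\epsilon$ and $\eta$. The agent has a finite set $A$ of at least two actions, the opponent has a finite set $B$, and the agent's payoff is $u(a,b)$. Let $\Delta$ be the difference between the largest and the smallest payoff. Put

$$u_+=\max_b\max_a u(a,b),\qquad u_-=\min_b\max_a u(a,b),\qquad \delta=u_+-u_-,$$

and let $b_+$ and $b_-$ attain the outer maximum and minimum. In the IPD the payoffs are $u(d,c)=5$, $u(c,c)=3$, $u(d,d)=1$ and $u(c,d)=0$.

An *automaton* is a Moore machine. It plays the action attached to its current state, and changes state according to the other player's action. It is *forgiving* if its initial state can be reached from every reachable state. There are $2^{O(n\log n)}$ automata with at most $n$ states.

**Definition 1.** A *mixed model* $\mu$ is a finitely supported distribution over opponent strategies, from which one strategy is drawn before play. It is an *$n$-state mixed model* if all these strategies are automata with at most $n$ states.

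For a strategy $\sigma$ of the agent and $0<\gamma<1$, let

$$U_\gamma(\sigma,\mu)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t u(a_t,b_t),\qquad V_\gamma(\mu)=\max_\sigma U_\gamma(\sigma,\mu).$$

Randomization cannot improve on the best pure strategy, so strategies are taken to be pure. For a *patient* agent we use $U_1=\liminf_{\gamma\to1}U_\gamma$ and $V_1=\lim_{\gamma\to1}V_\gamma$. An *$\epsilon$-best response* is a strategy with $U_1\ge V_1-\epsilon$.

**Definition 2.** The *horizon* $H_\epsilon(\mu)$ is the infimum of the numbers $H\ge1$ such that $|V_\gamma-V_1|\le\epsilon$ whenever $1/(1-\gamma)\ge H$. The *memory* $S_\epsilon(\mu)$ is the least number of states of an automaton that is an $\epsilon$-best response.

We use two elementary facts. First, suppose that a payoff sequence is eventually periodic, with preperiod and period adding up to at most $N$. Its deviations from its long-run mean have partial sums of size at most $N\Delta$. Summation by parts gives

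$$|U_\gamma-U_1|\le N\Delta(1-\gamma).\tag{1}$$

Second, suppose that the opponent is one of $k$ known strategies. The *majority rule* predicts the most common action among those not yet refuted, and plays a best reply. Each wrong prediction refutes at least half of them. The rule therefore earns at least $u_-$ in all but $\log_2k$ rounds. In particular, if $\delta=0$ then every $n$-state mixed model has horizon $O(n\log n)$.

The next bound is the product construction (Ben-Porath, 1990; Littman, 1996).

**Proposition 1.** *For every $n$-state mixed model the limit $V_1$ exists, and $H_\epsilon$ and $S_\epsilon$ are at most $2^{2^{O(n\log n)}}$.*

*Proof.* Let the support have size $k$. An *information state* records, for each automaton, either its current state or that it has been refuted. There are at most $N=(n+1)^k$ information states. They form a finite Markov decision process, so for each $\gamma$ some stationary strategy is optimal.

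Against a fixed member of the support, a stationary strategy makes each information state determine the next. Hence (1) applies to every stationary strategy. It follows that $V_1$ is the largest $U_1$ of a stationary strategy, and that $|V_\gamma-V_1|\le N\Delta(1-\gamma)$. A stationary strategy is an automaton with at most $N$ states. □

Without risk, the agent can identify the opponent first and exploit it afterwards (Moore, 1956; Trakhtenbrot and Barzdin, 1973; Gilboa and Samet, 1989).

**Proposition 2.** *One strategy with $2^{O(n\log n)}$ states attains the optimal long-run payoff against every forgiving automaton with at most $n$ states. Every mixture of such automata has $H_\epsilon\le2^{O(n)}$. If $\epsilon<\delta$, some such mixture has $H_\epsilon\ge2^{\Omega(n)}$.*

*Proof.* Let $k$ be the number of these automata. By Moore's theorem, two inequivalent states of two of them can be told apart in $2n$ rounds. Play $R$ blocks of $2n$ random actions. A given pair produces equal outputs and ends in inequivalent states with probability at most $(1-|A|^{-2n})^R$. For $R>2|A|^{2n}\ln k$, some fixed word of length $\ell=2nR=2^{O(n)}$ therefore leaves no such pair.

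Play this word, and then a stationary best response to any unrefuted automaton. Since the opponent is forgiving, the word has not changed the best attainable long-run payoff. The strategy needs at most $k(\ell+n)$ states. Applying (1) to it, and to the stationary best responses of an agent that knows the opponent, gives $|V_\gamma-V_1|\le(\ell+n)\Delta(1-\gamma)$.

For the lower bound use a combination lock (compare Fortnow and Whang, 1994). It plays $b_-$ until it reads a secret random binary word of length $n-1$, and restarts after a wrong action. Once open, it plays $b_+$ while the agent plays a fixed best reply, and restarts otherwise. The first $t$ moves contain at most $t$ words of length $n-1$. Thus $V_\gamma\le u_-+\delta2^{1-n}/(1-\gamma)$, whereas $V_1=u_+$. □

## 3. Opponents that Borrow the Agent's Memory

Consider a variant of Grim that lets the agent choose a long binary string and remembers the parity of a secret subset of its bits. Later it demands the string again, and punishes forever if the parity differs. Every wrong answer is punished with probability $1/2$. One stored bit has made a cautious agent keep the whole string.

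We apply this idea at three levels. The agent first keeps a position counter for the opponent. With that counter it keeps a short work tape, and with that tape it keeps an exponentially long one.

### 3.1. Programs and monitors

Fix a universal Turing machine with a binary work tape.

**Definition 3.** A *$K$-bit program* is a string $P$ of at most $K$ bits with the following property. For every *type* $\theta\in\{0,1\}^K$, the machine with read-only input $(P,\theta)$ alternately prints an action in $B$ and requests an action in $A$, forever, using at most $2^K$ work cells. We write $s_\theta$ for this strategy and $\nu_P$ for the uniform mixture of the $s_\theta$.

The type may contain private payoffs, learning rates or a random seed. A finite-precision Q-learner is such a program, and so is a model-based learner with a bounded window of history.

A *monitor* is a finite automaton over a large alphabet. It has an absorbing *alarm* state. Each of its other states has a component in $B$, called the *register*.

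**Lemma 1.** *For every $\eta>0$ there is a constant $C$ such that every $K$-bit program has the following associated objects:*

- *an alphabet $\Lambda=\{0,\dots,m-1\}\times\Gamma$, where $m\le CK$ and $|\Gamma|\le C$ are powers of two, with special letters standing for the actions in $A$ and for an end mark $\#$;*
- *an integer $L$ with $2^{2^K}\le L\le2^{2^{CK}}$;*
- *for each sequence $a_0\dots a_t$, a* script *$w(a_0\dots a_t)\in\Lambda^L$ that begins with $a_t$ and contains $\#$ exactly once, at its end;*
- *monitors $D_{\theta,r}$ on a common set of at most $C$ states, indexed by the type $\theta$ and a binary* key *$r$ of fixed length.*

*They have three properties.*

*(i) On the input $w(a_0)w(a_0a_1)\cdots w(a_0\dots a_{t-1})$ no monitor raises the alarm, and afterwards the register of $D_{\theta,r}$ holds $s_\theta(a_0\dots a_{t-1})$.*

*(ii) Let this input be followed by a word $v$ that stops at its first $\#$ or after $L$ letters, whichever comes first. Suppose that $v$ is not a script $w(a_0\dots a_{t-1}a)$. Then, for every $\theta$, a uniformly random key raises the alarm by the end of $v$ with probability at least $1-\eta$.*

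*(iii) The initial state depends only on the first action of $s_\theta$. The transitions on a given letter depend on at most $C$ bits of $(\theta,r)$. The positions of these bits, and the dependence on them, can be computed from $P$ and $K$ in time polynomial in $K$.*

### 3.2. The construction

**The clerk.** We first describe a machine, the *clerk*, that runs all types at once. It has $O(K)$ cells of its own. It can also read and flip the bits of an external memory $X\in\{0,1\}^N$, where $N=2^{O(K)}$. This memory holds a configuration for each type, some flags, and a binary counter. Initially $X=0$, which we take to encode the initial configurations.

A type has $2^{O(2^K)}$ configurations and cannot repeat one without making a request. Choose $Q=\Theta(2^K)$, with $Q\ge2^K$, so that $2^Q$ exceeds twice their number. The counter has $Q$ bits.

The clerk works in *epochs*. In epoch $t$ it is given $a_t$ and performs *ticks* until the counter returns to zero. In a tick it advances every type by one step and increments the counter. A type receives $a_t$ at its first request in the epoch and is paused at its second. Thus an epoch has $2^Q$ ticks, and the last action that type $\theta$ prints in it is $s_\theta(a_0\dots a_t)$.

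**Removing the external memory.** Let $\mathbb F$ be a field of characteristic two with $2N\le|\mathbb F|\le4N$, whose elements are written as binary vectors. The monitor has a secret $z=(\alpha,\xi,\theta)$, where $\alpha,\xi\in\mathbb F$. Following Alon et al. (1992), put

$$\chi_z(j)=\langle\alpha^j,\xi\rangle\bmod2,\qquad 1\le j\le N.$$

For a nonempty set $J$, the polynomial $\sum_{j\in J}\alpha^j$ has at most $N$ roots. Hence

$$\Pr_{\alpha,\xi}\Big[\bigoplus_{j\in J}\chi_z(j)=1\Big]\ge\frac14.\tag{2}$$

The monitor holds two bits $\phi$ and $\psi$, initially zero, and obeys four kinds of *instructions*: flip $\phi$; flip $\psi$; load an action into the register; and *test*. A test raises the alarm if $\phi\ne\psi$, and otherwise resets $\psi$ to zero.

The clerk does not know $z$, but it can send an instruction that depends on $z$. It writes every possible value of $z$ in turn on a *display tape*. For each value it enters, for one step, a control state that names the instruction meant for that value, if there is one. The monitor obeys only when the display equals its own secret. The clerk uses this device in three ways.

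- When type $\theta'$ prints $b$, it sends "load $b$" to every $z$ whose third component is $\theta'$.
- To flip $X_j$, it sends "flip $\phi$" to every $z$ with $\chi_z(j)=1$.
- To read $X_j$, it asks for a *recitation*, a sequence of bits $X'_1,\dots,X'_N$ supplied one at a time. Whenever $X'_i=1$, it sends "flip $\psi$" to every $z$ with $\chi_z(i)=1$. It then sends "test" to every $z$, and takes $X'_j$ as the answer.

A recitation is *truthful* if $X'=X$. As long as recitations are truthful, $\phi=\bigoplus_jX_j\chi_z(j)$ and all tests pass.

The vector $X$ no longer has to be stored. The clerk has become a fixed nondeterministic multitape Turing machine, started with $P$ and $K$ on its tapes, whose only choices are the recited bits. Its indices, display and field arithmetic fit into $m=O(K)$ cells per tape. Whatever is recited, a tick takes $2^{O(K)}$ steps. A clock running on one further tape pads all ticks to the same number $\tau$ of steps.

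**The scripts.** Write a configuration of the clerk as a word of length $m$ over a fixed alphabet. The tapes are parallel tracks, the heads are marked, and the control state is in the first cell. A step from $x$ to $y$ is written as the *row*

$$(0,x_0,y_0)\,(1,x_1,y_1)\cdots(m-1,x_{m-1},y_{m-1}).$$

The script $w(a_0\dots a_t)$ consists of the letter $a_t$, the rows of epoch $t$ in the run with truthful recitations, and $\#$. Its length is $L=2+m\tau2^Q$.

**The monitor.** A key consists of $\alpha$, $\xi$ and two tables of bits: $r_1(i)$ for each index $i$, and $r_2(i,x)$ for each index $i$ and cell symbol $x$. The register initially holds the first action of $s_\theta$. The monitor regards each letter with index $m-1$ as the end of a row. It runs four checks, and raises the alarm when one fails.

1. *Format.* An action letter comes at the start and after each $\#$, and nowhere else. The next letter has index $0$. The mark $\#$ comes after a row in which the clerk ends an epoch, and nowhere else. All other letters are row letters. In each row, $y$ is a possible successor of $x$ given the last action letter; this is a regular condition. In the first row of the game, $x$ is the initial configuration.
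2. *Indices.* After index $i$ the monitor stores $r_1(i+1\bmod m)$. At the next index $i'$ it compares this bit with $r_1(i')$.
3. *Rows.* At the end of every row but the first, it compares $\bigoplus_ir_2(i,x_i)$ with the bit $\bigoplus_ir_2(i,y_i)$ stored from the preceding row.
4. *Instructions.* During a row it compares the display tape of $y$ with $z$, bit by bit. If they agree, it executes the instruction named by the control state of $y$, if any.

The monitor never counts, since each letter supplies its own index. It thus has a bounded number of states. Its transitions on a letter involve at most five secret bits.

### 3.3. Correctness

*Proof of Lemma 1.* Properties (i) and (iii) hold by construction. We prove (ii) first with $1/4$ in place of $1-\eta$.

If $v$ violates the format, the alarm is certain. Otherwise, if some index is not the successor modulo $m$ of the preceding one, check 2 fails with probability $1/2$. Otherwise, if in some complete row $x$ differs from the preceding $y$, check 3 fails with probability $1/2$.

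In the remaining case, the complete rows of $v$ continue a run of the clerk. If every bit recited in them were true, the epoch could end only after exactly $\tau2^Q$ rows, and the format would force $v$ to be a script. So some recitation is false.

Consider the tick containing the first false recitation. The earlier ticks of the epoch are truthful, and there are fewer than $2^Q$ of them. Hence no $\#$ is allowed before this tick ends, and it ends within $L$ letters. The word $v$ therefore contains the whole tick, including the test of this recitation. At that test,

$$\phi\oplus\psi=\bigoplus_{j:\,X'_j\ne X_j}\chi_z(j),$$

which equals one with probability at least $1/4$, by (2).

Finally, run $\lceil4\ln(1/\eta)\rceil$ monitors in parallel, with the same type and independent keys. Raise the alarm when any of them does. □

The agent must spell out letters by its moves. Choose two actions to serve as bits. Encode $(i,g)\in\Lambda$ by a word of fixed length that gives first $g$ and then $i$. The next lemma is the standard bound for decision diagrams (see Champarnaud and Pin, 1989).

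**Lemma 2.** *A monitor can be simulated on encoded inputs with $O(K/\log K)$ states.*

*Proof.* Let $m=2^\ell$. After reading $g$ and $j$ bits of $i$, remember the table that maps the remaining $\ell-j$ bits to the monitor's next state. The number of tables that occur is at most $\min(C|\Gamma|2^j,\ C^{2^{\ell-j}})$.

Let $e$ be the largest integer with $C^{2^e}\le\sqrt m$, so that $2^e=\Theta(\log m)$. The levels with $\ell-j>e$ contribute $O(2^{\ell-e})=O(m/\log m)$ states. The others contribute at most $(\ell+1)\sqrt m$. □

## 4. The Cost of Safe Exploration

### 4.1. Horizon and memory

We now show that the product construction of Proposition 1 cannot be avoided, even for a crude approximation.

**Theorem 1.** *Let $0<\epsilon<\delta$. The suprema of $H_\epsilon(\mu)$ and of $S_\epsilon(\mu)$ over all $n$-state mixed models are both $2^{2^{\Theta(n\log n)}}$.*

*Proof.* The upper bounds are Proposition 1. For the lower bounds, apply Lemma 1 with $\eta<1-\epsilon/\delta$ to any $K$-bit program, and fix a type.

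For each key build an automaton that plays $b_-$ while it simulates the monitor. An alarm, or an action that is not a bit, sends it to a *sink*, which plays $b_-$ forever. When it has read $\#$ without an alarm, it moves to a *reward state*, which plays $b_+$ forever. By Lemma 2 we can take $K=\Theta(n\log n)$ and use at most $n$ states. Let $\mu$ be uniform over the keys.

Spelling a script reaches the reward state with certainty, so $V_1=u_+$. Now take any strategy. Until the reward state is reached it observes only $b_-$, so its moves do not depend on the key. If they spell a script, the reward state is reached after at least $L$ rounds. If they do not, it is reached with probability at most $\eta$, by (ii). Therefore

$$V_\gamma\le u_-+\delta\max(\eta,\gamma^L).$$

So $V_\gamma\ge V_1-\epsilon$ requires $\gamma^L\ge1-\epsilon/\delta$, which gives $H_\epsilon=\Omega(L)$.

For the same reason, an $\epsilon$-best response must spell a script. If it is an automaton, it does so on constant input. Its states at the beginnings of the $L$ code words are distinct, since a repetition would make the final letter $\#$ occur earlier. Thus $S_\epsilon\ge L\ge2^{2^K}$. □

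The whole delay is caused by ignorance. An agent that knew the key would reach the reward state in fewer than $n$ rounds.

### 4.2. Adaptive opponents

Automata are usually chosen as opponent models because they seem much simpler than programs. For a patient agent facing a mixed model, the following theorem shows that the difference is only one of time scale.

**Theorem 2.** *For every $\epsilon>0$ and every $K$-bit program $P$, there are an $O(K/\log K)$-state mixed model $\mu$ and an integer $T\le2^{2^{O(K)}}$ with the following properties. Write $\gamma'=\gamma^{1/T}$.*

*(a) Every strategy $\sigma$ can be converted into a strategy $\sigma'$ such that, for all $\gamma$,*
$$U_{\gamma'}(\sigma',\mu)\ge U_\gamma(\sigma,\nu_P)-\epsilon.$$

*(b) Every strategy $\sigma'$ can be converted into a strategy $\sigma$ such that, for all $\gamma$,*
$$U_\gamma(\sigma,\nu_P)\ge U_{\gamma'}(\sigma',\mu)-\epsilon-(K+1)\Delta(1-\gamma).$$

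*Proof.* Choose $\eta$ and an integer $p$ with $\Delta(\eta+1/(p+1))\le\epsilon$. The automaton $M_{\theta,r}$ begins an epoch by playing the action $b$ in its register. It passes the agent's simultaneous action $a$ to the monitor as an action letter, remembers $(a,b)$, and plays $b$ throughout the epoch.

The rest of the epoch consists of blocks of $p+1$ rounds. In the first $p$ rounds of a block the agent must play $a$. In the last, the *data round*, it must supply one bit of encoded input for the monitor. The epoch ends when $\#$ has been read. A forbidden move or an alarm leads to a sink that plays $b_-$. By Lemma 2 this takes $O(K/\log K)$ states. Let $\mu$ be uniform over $(\theta,r)$.

Call an epoch *faithful* if the agent obeys these rules and spells the script. All faithful epochs have the same length $T$. Under $\gamma'$, the $t$-th interval of $T$ rounds has total weight $(1-\gamma)\gamma^t$. Each data round follows $p$ heavier rounds in its block, so the data rounds have total weight at most $1/(p+1)$.

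For (a), let $\sigma'$ play faithful epochs with the actions that $\sigma$ chooses. By (i), epoch $t$ repeats round $t$ of the game between $\sigma$ and $s_\theta$, except in the data rounds.

For (b), let $\sigma$ simulate $\sigma'$. In round $t$ it plays the action with which $\sigma'$ opens epoch $t$. Having seen $b_t$, it simulates $T$ rounds of $\sigma'$ against the constant action $b_t$. If these form a faithful epoch, it continues. Otherwise it switches for good to the majority rule over the $2^K$ types.

Fix $\theta$. While epochs are faithful, the simulation agrees with the real play of $\sigma'$ for every key. On this part the utilities differ by at most $\Delta/(p+1)$. The first unfaithful epoch, if there is one, does not depend on the key. In it $\sigma'$ either spells a word as in (ii), or makes a forbidden move before completing such a word. With probability at least $1-\eta$, the opponent is in the sink by the end of these $T$ rounds, and $\sigma'$ earns at most $u_-$ thereafter.

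The unfaithful epoch accounts for a difference of at most $\Delta(1-\gamma)$. Afterwards $\sigma$ earns at least $u_-$ in all but $K$ rounds, each of weight at most $1-\gamma$. The exceptional keys account for at most $\eta\Delta$. Adding these terms proves (b). □

Every $n$-state automaton is a type of an $O(n\log n)$-bit program. Theorem 2 gives a converse for mixtures, in which the program may use memory exponential in its length.

## 5. Mixed Models Inferred by Occam's Razor

The beliefs in Section 4 were designed for the proof. One might hope that beliefs inferred from data behave better. Carmel and Markovitch (1999) regard the set of all consistent models as the ideal support, and prefer small models within it. They name two sources of data: the agent's own history, and observed games between the opponent and other agents. We show that these two sources lead to opposite outcomes.

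**Definition 4.** Let $E$ be a finite set of observed games and $h$ the agent's own history, all starting from the opponent's initial state. The *Occam model* $\mu(E,h,n)$ is uniform over the automata with state set $\{1,\dots,n\}$ that are consistent with $E$ and $h$, assuming there are any. Each is started in the state it reaches after $h$.

### 5.1. Learning from observed games

**Theorem 3.** *Consider the IPD, with input $E$, $h$ and $n$ in unary. The value $V_1(\mu(E,h,n))$, and the first move of some best response, can be computed in exponential space. It is EXPSPACE-hard to distinguish $V_1=5$ from $V_1=3$, and to find the first move of a $1$-best response. Hardness holds even when $h$ has length one and $n$ is the size of the smallest consistent automaton.*

*Proof.* **The upper bound.** An information state has an exponentially long description. Under a stationary strategy, play follows a single path until it either cycles or reaches an information state in which the unrefuted automata disagree. In the second case the support splits into disjoint parts, which can be treated independently.

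Hence $V_1$ is the larger of two quantities. One is the best mean of a cycle reachable without disagreement. The other is the best expected value of $V_1$ just after a first disagreement. By Savitch's theorem, exponential space suffices to decide reachability, and the existence of a closed walk of given length and total payoff. The recursion has depth at most the size of the support, and its rational values have exponentially many bits. A move that maximizes the expected next value of $V_1$ begins a best response.

**The network.** Take a language in EXPSPACE and an input $x$. Let $P$ play $d$, decide $x$, and then play $c$ forever if $x$ is accepted and $d$ forever otherwise. This is a $K$-bit program with $K$ polynomial in $|x|$. Apply Lemma 1 with $\eta=1/8$, and fix a type.

We build a network whose nodes have three *exits*. It has three terminal states: a sink playing $d$, a reward state playing $c$, and a Grim state. The first two are absorbing. The Grim state plays $c$, stays on $c$, and moves to the sink on $d$. Exits not specified below lead to the sink.

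- For each monitor state other than the alarm, a binary tree of *reading nodes* reads one encoded letter through exits 1 and 2.
- Each letter leads into a complete binary tree of *switches*, of depth $C$, which looks up the key bits given by (iii). A switch $e$ has a key position $i(e)$ and two successors $t_0(e)$ and $t_1(e)$. The last successors are the roots for the next monitor states. An alarm leads instead to the sink. A mark $\#$ without alarm leads to the reward state if the register holds $c$, and to the sink otherwise.
- Each switch $e$ has two *twins*, $(e,0)$ and $(e,1)$. Exit 1 of $e$ leads to $(e,r_{i(e)})$.
- Each key position $i$ used by a switch has two *masters*, $[i,0]$ and $[i,1]$. Exits 1, 2 and 3 of the twin $(e,y)$ lead to $t_y(e)$, $[i(e),y]$ and $[i(e),1-y]$. Exit 1 of $[i,y]$ leads to a node *yes* if $y=r_i$, and to a node *no* otherwise. Unused key positions are discarded.
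- Exit 1 of a *choice node* leads to the root for the monitor's initial state. Its exit 2 leads to the Grim state.
- A *corridor* is a chain of nodes linked through exit 2. Through exit 1 its nodes lead, one each, to all the other nodes and the terminal states. The first leads to the choice node.

Give the nodes the names $1,\dots,Z$. Names are distinct, except that the two twins of a switch share one.

We turn the network into an automaton $M_r$. A node $q$ becomes three states $q^1,q^2,q^3$, all playing $d$. The agent's move $d$ at $q^j$ takes exit $j$, to the first state of its target. The move $c$ leads from $q^1$ to $q^2$, from $q^2$ to $q^3$, and from $q^3$ to the *countdown state* $k_\ell$, where $\ell$ is the name of $q$. For $1\le\ell\le Z$, the state $k_\ell$ plays $c$ and always moves to $k_{\ell-1}$, where $k_0$ is the sink. The initial state is the first state of the corridor.

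Let $n=O(K)$ be the number of states. Only exit 1 of the switches and masters depends on $r$. Call all other transitions *fixed*.

**The sample.** Every state $q$ has an access word $\operatorname{acc}(q)$ that uses only the corridor and other fixed transitions. Let $\omega=c^{Z+4}$. On this input, the state $q^j$ of a node named $\ell$ responds with $d^{4-j}c^\ell d\cdots$, and $k_\ell$ responds with $c^\ell d\cdots$.

Thus $\omega$ separates all states, with two exceptions. The twin states $(e,0)^j$ and $(e,1)^j$ are separated by $c^{3-j}d\,\omega$. The Grim and reward states are separated by $d\,\omega$. The *tests* of a state are $\omega$ and, where applicable, this second word. They use only fixed transitions.

Let $E$ consist of the following sequences of moves, with the responses of $M_r$:

1. $\operatorname{acc}(q)$ followed by each test of $q$, for every state $q$;
2. $\operatorname{acc}(q)\,a$ followed by each test of $q'$, for every fixed transition from $q$ to $q'$ on $a$;
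3. $\operatorname{acc}(e^1)\,d\,\omega$, for every switch $e$;
4. $\operatorname{acc}(e^1)\,d\,(cd)\,d\,\omega$ and $\operatorname{acc}(e^1)\,d\,(ccd)\,d\,\omega$, for every switch $e$.

The responses do not depend on $r$. In item 3 this is because twins share their name. In item 4 the first word always reaches *yes*, and the second always reaches *no*. The sample can be computed in polynomial time.

Let $M$ be a consistent automaton with at most $n$ states. By item 1 the access words reach $n$ distinct states of $M$. We identify these with our states, and the tests then determine each state uniquely. By item 2, $M$ has all the fixed transitions. By item 3, exit 1 of a switch $e$ leads to $(e,y_e)^1$ for some bit $y_e$. By item 4, the master $[i(e),y_e]$ leads to *yes* and $[i(e),1-y_e]$ leads to *no*. Hence $y_e$ depends only on $i(e)$, and $M$ is a copy of some $M_r$.

So $n$ is the least consistent size. Each key has exactly $n!$ labeled copies, and different keys have different copies. The Occam model is therefore uniform over the keys.

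**The value.** Let $h$ be one round of mutual defection. It leaves the opponent at the choice node, from which the corridor cannot be reached.

If the agent's next move is $c$, the best it can do is to enter the Grim state and cooperate, which gives $U_1=3$.

If its next move is $d$, the Grim state is out of reach. Its long-run payoff is then at most $1$ unless it reaches the reward state. To do so it must alternately spell a letter and take exit 1 exactly $2C$ times, since any other choice cuts it off from that state. Along the way it observes only $d$, so the word it spells does not depend on the key.

If $x$ is accepted, a script gives $U_1=5$. If $x$ is rejected, a script leads to the sink, and by (ii) any other word gives $U_1\le1+4\eta=3/2$.

Thus $V_1=5$ if $x$ is accepted, and $V_1=3$ otherwise. Every $1$-best response begins with $d$ in the first case and with $c$ in the second. □

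Suppose instead that the model is restricted to forgiving automata. By Proposition 2, $V_1$ is then the average of their optimal cycle means, which can be computed in polynomial space by enumeration. Since $\mathrm{PSPACE}\ne\mathrm{EXPSPACE}$, risk makes the problem strictly harder. This conclusion needs no unproved assumption.

### 5.2. Learning from the agent's own history

The sample above shows other agents falling into the sink. An agent's own history cannot show it a trap that it has avoided, since every state it has visited leads to the present one. Carmel and Markovitch give an example in which Occam's razor nevertheless makes the agent wary of Grim. In that example a one-state automaton fits the history. For beliefs that depend only on size, this effect disappears as the smallest consistent model grows.

**Theorem 4.** *Let $h$ be a history whose smallest consistent automaton has $v$ states. Let $\mu$ be any mixture of finitely many Occam models $\mu(\emptyset,h,n)$. Then the opponent is forgiving, from its current state, with probability $1-O(1/v)$. Consequently the strategy of Proposition 2, which ignores risk, is an $O(1/v)$-best response.*

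*Proof.* It suffices to treat one $n\ge v$. Condition on the outputs of all states and on the sequence of states traversed during $h$. At least $v$ states were visited, since the visited states support a consistent automaton. The transitions out of the unvisited states remain independent and uniform.

Let $S$ be the set of states that cannot reach the current state. It contains no visited state, so $|S|\le n-v$. No transition leaves it.

Following Karp (1990), we list the states one at a time, beginning with the visited ones. When a state is listed, reveal which transitions of unvisited states point to it. After the visited states, always choose a state with a revealed transition into the list if there is one, and otherwise any unlisted state.

At each step the unrevealed transitions are independent and uniform on the unlisted states. Hence the positions of their targets in the final list are independent and uniform on $\{1,\dots,n\}$. The states of $S$ are listed last. If $|S|=s$, at least $s$ unvisited states therefore have all their targets among the last $s$ positions. Since $|A|\ge2$,

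$$\Pr[|S|=s]\le\Pr\big[\mathrm{Bin}(n,(s/n)^2)\ge s\big].$$

For $1\le s\le n/6$ this is at most $\binom ns(s/n)^{2s}\le(es/n)^s$. These terms sum to $O(1/n)$.

For $s>n/6$ put $j=n-s\ge v$. The complementary binomial variable must be at most $j$, while its mean is $j(1+s/n)\ge7j/6$. By Chernoff's bound this has probability at most $e^{-j/98}$. These terms sum to $O(e^{-v/98})$.

So $S$ is empty with probability $1-O(1/v)$. In that event the opponent is forgiving. The strategy of Proposition 2, for the largest $n$ in the mixture, then earns as much in the long run as an agent that knows the opponent. Otherwise it loses at most $\Delta$. □

## 6. Conclusions

Permanent punishment adds one exponential to the worst-case cost of exploration, in horizon and in memory. For models inferred from observed games, it raises the complexity from polynomial to exponential space. Beliefs that depend only on model size and on the agent's own history, on the other hand, assign the risk almost no probability once the smallest consistent model is large.

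Exponential bounds were known for related problems. Fortnow and Whang (1994) show that learning a best response to an automaton can take exponentially many rounds. Ben-Porath (1990) proves NP-hardness for explicitly listed mixtures, and Ben-Porath (1993) shows that exponentially many states are needed to outplay all $n$-state automata in zero-sum games.

A mixed model is also a deterministic partially observable decision process. Reaching a goal with certainty in such a process is PSPACE-complete for explicit models (Littman, 1996; see also Kozen, 1977), and plans may have superpolynomial length (Bonet, 2009). Planning without observations is EXPSPACE-complete for succinct models with exponentially many states (Haslum and Jonsson, 1999). These results demand success against every possibility. Ours allow failure with any fixed probability below one, and every possible opponent is a small automaton.

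Several tools used here are borrowed. Making an opponent remember a string under threat goes back to Neyman (1985) and to Papadimitriou and Yannakakis (1994), who use it to exhaust the opponent's memory. Checking successive configurations by fingerprints appears in Lipton (1990) and Condon (1993), and checking an untrusted memory in Blum et al. (1994). Finite-state verifiers have been studied with fresh coins at every step (Condon and Lipton, 1989) and with a constant number of coins (Say and Yakaryılmaz, 2014). The first two items of our sample follow Gold (1978). We add the three-level construction, which matches the product bound with no randomness during play, and a sample that teaches the structure of a checker while concealing its key.

In general reinforcement learning, Cohen et al. (2021) show that exploration sufficient for asymptotic optimality can lead an agent into traps. Martin et al. (2016) observe that a surviving Bayesian agent comes to disbelieve in its own death. Theorem 4 is a quantitative statement in the same spirit, and covers actions that the agent has never tried.

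Our lower bounds concern the worst case and very patient agents, and the emulation in Theorem 2 is far too slow to be a practical reduction. They do not exclude efficient safe exploration against restricted families of opponents. They show that a bound on the number of states is not such a restriction. It remains open to find one that admits opponents like Grim and keeps safe exploration tractable.
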